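# Near-optimal Bayesian Active Learning Down to the Noise Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the adaptive choice of noisy tests that depend on a target variable through a hidden root-cause. If tests cannot be repeated, some uncertainty about the target survives even after every test has been performed. The guarantee of Chen, Hassani and Krause for this model applies only well above this floor.

We give an efficient policy that stays competitive arbitrarily close to the floor. Suppose that the best policy with $k$ tests leaves $\mathrm{OPT}_k$ nats of the available information about the target uncollected. Our policy leaves at most $(1+\varepsilon)\mathrm{OPT}_k+\delta$. It uses $k/\varepsilon^2$ tests, times a factor polylogarithmic in the instance size and $1/\delta$. The noise distributions are arbitrary, and no noise parameter enters the bound. The main structural step shows that, under almost every root-cause, the full posterior is extremely close to a polynomial of polylogarithmic degree in the test outcomes. Under the randomized exponential time hypothesis, the factor $1+\varepsilon$ cannot be removed.

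## 1 Introduction

In Bayesian active learning, a learner pays for tests one at a time in order to infer a target $Y$. Optimal policies are hard to compute, so the aim is an efficient policy that does nearly as well with slightly more tests.

When tests are independent given $Y$, greedy information gain has such a guarantee, with an overhead that depends on a separation parameter of the tests [5]. Often, however, tests are independent only given a finer variable $\Theta$, the *root-cause*. They can then complement each other, and greedy information gain can fail. The EC² algorithm handles this case without noise [9]. Chen, Hassani and Krause [6] extended it to persistent noise with their algorithm ECED. For binary tests with symmetric noise, ECED reaches error $\delta$ at a cost competitive with the best policy whose error is smaller by a polylogarithmic factor.

Persistent noise creates a floor: the error of the Bayes decision that sees all the tests. Near this floor, the comparison policy of [6] does not exist. Suppose that a complete medical work-up misdiagnoses one patient in five, and that a few well-chosen tests capture nearly all the information in it. One would like to find a comparably short procedure, but the theorem for ECED gives no guarantee.

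Golovin, Krause and Ray [9] did take the full set of tests as their benchmark. Their method enumerates noise patterns, so it takes time exponential in the number of noisy tests.

**Our Contribution.** We introduce *Residual-Weighted Selection* (RWS), which measures progress against the information in all the tests (§2). For arbitrary noise, it matches the optimal residual information up to a factor $1+\varepsilon$ and an additive $\delta$, at an overhead polylogarithmic in $1/\delta$ (§3).

The difficulty is that the remaining information may come from small interactions among tests, while the root-cause is still very uncertain. We prove that these interactions have polylogarithmic order, and use this to locate the tests involved (§4). Section 5 gives consequences for decision making and a hardness result. Full proofs are in the appendices.

## 2 Preliminaries and Problem Statement

**The Basic Model.** The root-cause $\Theta$ takes $n\ge2$ values and has a known prior. The target $Y=r(\Theta)$ takes $t\le n$ values. There are $m$ tests $X=(X_1,\dots,X_m)$, each with unit cost and at most $q$ outcomes, where $q\ge2$. Given $\Theta=\theta$, the outcomes are independent with known, arbitrary laws $P_{\theta,e}$. Repeating a test returns the same outcome.

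A partial realization $\psi$ lists the tests performed and their outcomes. At $\psi$, we write $p_\theta$ for the posterior of $\Theta$, and $P_\theta$ for the product law of the unperformed tests. Functions of $X$ are evaluated with the observed coordinates held fixed.

Logarithms are natural. For nonnegative vectors, let $h^2(a,b)=\sum_i(\sqrt{a_i}-\sqrt{b_i})^2$. Then $h$ is a metric, and probability vectors satisfy $\mathrm{TV}\le h$ and $h^2\le\mathrm{KL}$.

**Problem Statement.** The *residual information* at $\psi$ is $R(\psi)=I(Y;X\mid\psi)$. For a policy $\pi$ with final observations $\psi_\pi$, put
$$
\mathrm{res}(\pi)=\mathbb E\,R(\psi_\pi)=H(Y\mid\psi_\pi)-H(Y\mid X).
$$
This is the expected KL divergence between the posterior given all tests and the policy's posterior. It is the sufficiency criterion used in information pursuit [4]. Let $\mathrm{OPT}_k$ be its minimum over adaptive policies that perform at most $k$ tests. We want a policy with few tests and
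$$
\mathrm{res}(\pi)\le(1+\varepsilon)\,\mathrm{OPT}_k+\delta. \tag{2.1}
$$

### 2.1 Special Case: Low-degree Functions of Independent Tests

Under a product measure, every vector-valued function has an orthogonal decomposition $F=\sum_SF_S$. Here $F_S$ depends only on the coordinates in $S$ and has mean zero in each of them [14, Ch. 8]. Let $X^{(e)}$ be $X$ with coordinate $e$ resampled. Define
$$
\mathrm{Inf}_e(F)=\sum_{S\ni e}\|F_S\|_2^2=\tfrac12\mathbb E\|F(X)-F(X^{(e)})\|^2,
\qquad
\mathrm{tail}_d(F)=\sum_{|S|>d}\|F_S\|_2^2 .
$$
A function has *degree at most $d$* if it is a sum of functions of at most $d$ coordinates. The squared distance from $F$ to these functions is $\mathrm{tail}_d(F)$.

Observing coordinate $e$ lowers the total influence by $\mathrm{Inf}_e(F)$ in expectation. For a function of degree $d$, the total influence is at most $d$ times the variance. These two facts underlie algorithms that query influential coordinates [1, 3]. The second is invariant under scaling, so it remains useful when the variance is tiny.

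Our tests are dependent, and the posterior is not a low-degree polynomial. The rest of the paper deals with these two differences.

## 3 The RWS Algorithm

**Scoring Tests by Uncertainty.** ECED favors tests that separate root-causes with different targets. Near the floor, much of this separation has no effect on the posterior of $Y$. Appendix C gives an instance with eight root-causes in which two tests leave no residual at all. ECED needs $\Omega(\delta^{-1/2})$ tests to reach residual $\delta$ on it.

**The RWS Algorithm.** We weight each root-cause by how far the *final* posterior is expected to lie from a reference point. Define the unit vector
$$
G(x)=\Big(\sqrt{\mathbb P[Y=y\mid X=x]}\Big)_y .
$$
Given a nonnegative unit vector $c$, define at $\psi$
$$
\omega_\theta=\mathbb E_{P_\theta}\|G(X)-c\|^2,\qquad
W=\sum_\theta p_\theta\omega_\theta,\qquad
Q_e=\sum_\theta p_\theta P_{\theta,e}.
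$$
Both $\omega_\theta$ and $W$ lie in $[0,2]$. Let $\mathrm{Inf}_{\theta,e}$ be the influence of $e$ on $G$ under $P_\theta$. The score of an unperformed test is
$$
S_e=\sum_\theta p_\theta\Big[(\omega_\theta+W)\,h^2(P_{\theta,e},Q_e)+\mathrm{Inf}_{\theta,e}\Big]. \tag{3.1}
$$
The first term values information about the root-cause, at the scale of the residual. The second values the effect of $e$ in combination with all the other tests.

> **Algorithm 1 (RWS).** *Input:* the model, a budget $N$, and a tolerance $\delta$.
>
> If $N\ge m$, perform every test. Otherwise set $\eta=(\delta/(200nmq))^2$ and $J=\lceil\log_2(2\ln n/\delta)\rceil$, and run $J$ phases of the following form.
>
> 1. Simulate a full outcome vector $X^0\sim\mathbb P[X\mid\psi]$, and set $c=G(X^0)$.
> 2. Repeat $\lfloor N/J\rfloor$ times: estimate each $S_e$ with mean absolute error at most $\eta/(2m)$, perform the test with the largest estimate, and update $\psi$.
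>
> *Output:* $\mathbb P[Y\mid\psi]$.

Bayes' rule evaluates $G$ in polynomial time, and each score is the mean of a bounded random variable that can be simulated. Hence RWS runs in time polynomial in the instance size and $1/\delta$. It does not need to know $k$ or $\varepsilon$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every instance, every $k\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, RWS satisfies (2.1) whenever*
$$
N\ \ge\ \frac{Ck}{\varepsilon^2}\,\ln^{32}\frac{nmq}{\delta}.
$$

The exponent has not been optimized. The bound is linear in $k$. It does not depend on the noise rates, the smallest prior probability, or the height of the floor.

## 4 Theoretical Analysis

Throughout, $L=\ln(1/\eta)$.

**Posteriors Have Low Degree.** The first result limits the order of the interactions among tests.

**Theorem 2.** *Let $\eta\le1/(2nmq)$, and let $p$ be the prior. There is an integer $d$ with $L^2\le d=O(L^{15})$ such that*
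$$
\sum_\theta p_\theta\,\mathrm{tail}_d^{P_\theta}(G)\le\eta .
$$

Let $\tau(\psi)$ be the same sum, computed at $\psi$. Fixing coordinates does not raise the degree of a function. So if $G_\theta^{\le d}$ is the best degree-$d$ approximation under $\theta$ before any test, then
$$
\tau(\psi)\le\mathbb E\big[\|G-G_\Theta^{\le d}\|^2\mid\psi\big].
$$
Thus $\mathbb E\,\tau(\psi)\le\eta$ at every step of every policy.

**An Auxiliary Function at the Scale of the Residual.** Following the strategy of [6], we track progress with an auxiliary function. Put $\nu_\theta=p_\theta\omega_\theta$ and
$$
\Phi_1=\sum_\theta\nu_\theta\ln\frac2{\nu_\theta},\qquad
\Phi_2=W\ln\frac{2+H(\Theta\mid\psi)}{W},\qquad
\Phi_3=\sum_\theta p_\theta\sum_{e\text{ unperformed}}\mathrm{Inf}_{\theta,e}.
$$
Let $f_{\rm aux}=2\Phi_1+(2+\ln n)\Phi_2+5\Phi_3$.

**Lemma 3.** *For fixed $c$, performing test $e$ lowers $f_{\rm aux}$ by at least $S_e$ in expectation. Moreover,*
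$$
0\le f_{\rm aux}\le 11dW+3L\eta+5m\tau .
$$

**Small Scores Bound the Gain of Every Policy.** Let $S^*=\max_eS_e$. The next lemma takes the place of adaptive submodularity.

**Lemma 4 (Key Lemma).** *Let $\lambda$ be the observations of any deterministic policy that performs at most $k$ further tests from $\psi$. Then*
$$
I(Y;\lambda\mid\psi)\le7L\Big(16\,d\,kS^*+16\tau+64\sqrt{W\,kS^*}\Big)+t\sqrt\eta .
$$

At the start of a phase, $W$ is at most twice the residual in expectation. By Lemma 3, the scores are small compared with that residual at some step of the phase. By Lemma 4, the optimal policy then has little left to add. Each phase therefore brings the residual down to $\mathrm{OPT}_k$ plus a small fraction of its previous value.

## 5 Consequences and Limits

**Corollary 5.** *Let $N$ be as in Theorem 1.*

*(a) For every loss $\ell(Y,a)\in[0,1]$, the Bayes risk after RWS exceeds the Bayes risk given all tests by at most $\sqrt{2((1+\varepsilon)\mathrm{OPT}_k+\delta)}$.*

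*(b) Suppose some policy with $k$ tests has error probability $\delta_{\rm opt}$. Then the error probability of RWS is at most*
$$
(1+\varepsilon)\big(H_2(\delta_{\rm opt})+\delta_{\rm opt}\ln t\big)+\delta,
$$
*where $H_2$ is the binary entropy.*

*Proof.* (a) Acting on a posterior $\bar g$ in place of the full posterior $g$ loses at most $\|g-\bar g\|_1$. Apply the inequalities of Pinsker and Jensen.

(b) The MAP error is at most $H(Y\mid\psi_{\rm RWS})$. By (2.1), this is at most $(1+\varepsilon)H(Y\mid\lambda)+\delta$, where $\lambda$ denotes the observations of the given policy. Apply Fano's inequality. ∎

Part (b) gives a guarantee of the type proved for ECED. It allows arbitrary noise and loses only one logarithm in the error, although its cost has a larger polylogarithmic factor.

The multiplicative slack in (2.1) is needed.

**Proposition 6.** *Suppose a randomized policy runs in time polynomial in the instance size and $1/\delta$, and always achieves $\mathrm{res}\le\mathrm{OPT}_k+\delta$ with at most $\alpha k$ tests, where $\alpha\ge1$. Then Densest $k$-Subgraph on $m$ vertices has a randomized polynomial-time $O(\alpha^2\ln m)$-approximation. The reduction uses only instances with $q=t=2$, $n\le2m^2$ and $\delta\ge m^{-4}$.*

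Manurangsi [13] showed that the exponential time hypothesis rules out the ratio $m^{1/(\log\log m)^{c_0}}$ for Densest $k$-Subgraph, for some constant $c_0$. Under the randomized form of the hypothesis, polylogarithmic overhead is therefore impossible at $\varepsilon=0$. Taking $\varepsilon=\delta$ shows that the dependence on $1/\varepsilon$ cannot be polylogarithmic either.

## 6 Related Work

**Noisy tests.** Jia et al. [11] allow persistent noise, in a setting where the goal is identification with zero error. Gan et al. [7] allow tests to be repeated with fresh noise. Price and Zhou [16] give a competitive algorithm for agnostic active learning, which also selects queries under a reweighted posterior. Bingham [2] treats complementary tests through a submodularity ratio. We know of no earlier polylogarithmic guarantee for (2.1) in the general root-cause model.

**Influences and low degree.** Resampling the coordinates read by a decision tree is the device of O'Donnell et al. [15]. Lemma 8 below adapts the argument of Schramm and Steif [17]. The Hellinger estimate in Lemma 4 is related to Jayram's inequality [10].

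Theorem 2 uses the circuit theorem and the random restriction argument of Linial, Mansour and Nisan [12]. Its closest analogue is the piecewise polynomial approximation of score functions of Gaussian mixtures by Gatmiry, Kelner and Lee [8]. In our setting a single test can also change a likelihood ratio by an unbounded factor. Circuits are used to handle those jumps.

## 7 Conclusion

With correlated tests and arbitrary persistent noise, an efficient policy can approach the information of the full test set at a cost within a polylogarithmic factor of optimal. Two questions remain. One is the correct exponent. The other is whether (2.1) holds with excess classification error on both sides. Corollary 5(a) bounds the excess error of RWS, but its benchmark is a policy with small residual information.

## A Table of Notation

| Symbol | Meaning |
|---|---|
| $n,t,m,q$ | numbers of root-causes, target values, tests and outcomes |
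| $p_\theta$, $Q_e$ | current posterior of $\Theta$, and predictive law of test $e$ |
| $R$, $\mathrm{OPT}_k$ | residual information, and its optimum with $k$ tests |
| $G$, $c$ | square root of the full posterior, and the reference vector |
| $\omega_\theta$, $W$ | mean of $\lVert G-c\rVert^2$ given $(\theta,\psi)$, and given $\psi$ |
| $S_e$, $S^*$ | score of test $e$, and the largest score |
| $\eta$, $L$ | internal accuracy, and $\ln(1/\eta)$ |
| $d$, $\tau$ | degree from Theorem 2, and the weight of $G$ above that degree |

## B The Analysis Framework

### B.1 Proof of Theorem 2: Low Degree of the Posterior

We split each log-likelihood ratio into small increments and jumps. After a random restriction, the small increments add up to very little, so a Taylor expansion handles them. Each ratio has few jumps, so the Taylor coefficients are combinations of small constant-depth circuits.

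We use the following theorem [12]. A Boolean circuit of depth $b$ and size $M$, with unbounded fan-in, has $\mathrm{tail}_j\le2M\cdot2^{-j^{1/b}/20}$ under the uniform measure.

**Lemma 7.** *Let $f$ be an AND of ORs of ANDs of predicates, each depending on a single test, with at most $M$ gates. Under every product measure and for $\beta\in(0,1/2)$, we have $\mathrm{tail}_{d_0}(f)\le\beta$ with $d_0=O(\ln^4(Mmq/\beta))$.*

*Proof.* Generate $X_e$ from a uniform $U_e\in[0,1]$ by the quantile map. Let $X'_e$ be the value at the midpoint of the dyadic interval given by the first $s=\lceil\log_2(4mq/\beta)\rceil$ bits of $U_e$. Then $\mathbb P[X\ne X']\le\beta/4$.

Each predicate of $X'_e$ is a CNF with at most $2^s$ clauses. Thus $f(X')$ has a circuit of depth four and size at most $M(1+m2^s)$. By [12], it is within squared distance $\beta/4$ of a polynomial of degree $d_0$ in the bits. This polynomial is within squared distance $\beta$ of $f(X)$. Its conditional expectation given $X$ is at least as close, and has degree at most $d_0$ in the tests. ∎

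*Proof of Theorem 2.* Note that $\eta\le1/8$ and $L\ge2$. Root-causes of prior below $\eta/(2n)$ contribute at most $\eta/2$ in total. Fix any other root-cause $\theta^*$, so that $p_{\theta^*}\ge\eta^2$, and fix a target value $y$. Since $t\le1/(2\eta)$, it suffices to prove
$$
\mathrm{tail}_d(G_y)\le\eta^2\quad\text{under }\mu=P_{\theta^*}.
$$

On the support of $\mu$, put
$$
\ell_{\theta,e}=\ln\frac{P_{\theta,e}}{\mu_e}\in[-\infty,\infty),\qquad
v_\theta(x)=\frac{p_\theta}{p_{\theta^*}}\exp\sum_e\ell_{\theta,e}(x_e).
$$
Then $v_{\theta^*}=1$ and $G_y^2=\sum_{r(\theta)=y}v_\theta\big/\sum_\theta v_\theta$.

**Step 1: distant root-causes.** Call $\theta$ *near* if $\sum_eh^2(P_{\theta,e},\mu_e)\le\Delta:=40L$. Every other $\theta$ satisfies
$$
\mathbb E\sqrt{v_\theta}\le\eta^{-1}\prod_e\big(1-\tfrac12h^2(P_{\theta,e},\mu_e)\big)\le\eta^{19}.
$$
So $v_\theta>\eta^{10}$ with probability at most $\eta^{14}$. Also, $\mathbb E\sum_\theta v_\theta\le\eta^{-2}$. Except with probability $\eta^{13}+\eta^6$, we therefore have
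$$
\sum_{\theta\text{ not near}}v_\theta\le\eta^9,\qquad\max_\theta v_\theta\le\eta^{-8}. \tag{B.1}
$$

**Step 2: a random restriction.** Let $\alpha=1/(aL^2)$, where $a$ is a large absolute constant fixed in Step 4. Put $\gamma=\alpha/(240\Delta)$ and $w=\lceil1/\alpha\rceil$.

Call an outcome of test $e$ a *jump* for $\theta$ if $|\ell_{\theta,e}|>\alpha$ there. Let $\ell^\circ_{\theta,e}$ be zero at jumps and equal to $\ell_{\theta,e}$ elsewhere.

Fix $\theta$ and $e$, and write $h^2=h^2(P_{\theta,e},\mu_e)$ and $\xi=\exp(\ell/2)-1$. Then $\mathbb E\xi=-h^2/2$ and $\mathbb E\xi^2\le h^2$. At a jump, $|\xi|\ge\alpha/3$. Elsewhere, $|\xi|\ge|\ell|/3$ and $|\xi-\ell/2|\le\ell^2/4$. It follows that
$$
\mu_e(\text{jump})\le\frac{9h^2}{\alpha^2},\qquad
\mathbb E(\ell^\circ)^2\le9h^2,\qquad
|\mathbb E\ell^\circ|\le2\Big(\frac12+\frac3\alpha+\frac94\Big)h^2\le\frac{12h^2}{\alpha}.
$$

Let $B$ contain each test independently with probability $\gamma$. For near $\theta$, put $z_\theta=\sum_{e\in B}\ell^\circ_{\theta,e}(X_e)$. Over the joint choice of $B$ and $X$, this is a sum of independent terms bounded by $\alpha$. Its mean is at most $1/20$ in absolute value, and its variance is at most $\alpha/26$. The number of jumps for $\theta$ in $B$ has mean at most $w/26$. The Bernstein and Chernoff bounds give
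$$
\mathbb P\big[|z_\theta|>\tfrac1{10}\big]\le2e^{-aL^2/60},\qquad
\mathbb P[\theta\text{ has more than }w\text{ jumps in }B]\le2^{-w}. \tag{B.2}
$$

**Step 3: Taylor expansion.** Fix $B$ and the outcomes outside $B$. The *pattern* of a near $\theta$ is the list of pairs $(e,x_e)$, with $e\in B$, that are jumps for $\theta$. All lists longer than $w$ are replaced by a single symbol, "overflow".

Set $\bar v_\theta=0$ on overflow, and $\bar v_\theta=\min(\eta^{-9},v_\theta e^{-z_\theta})$ otherwise. Then $\bar v_\theta$ is a function of the pattern of $\theta$. With sums over near root-causes, define
$$
Z_y(\zeta)=\eta^8+\sum_{r(\theta)=y}\bar v_\theta e^{\zeta z_\theta},\qquad
Z(\zeta)=\eta^8+\sum_\theta\bar v_\theta e^{\zeta z_\theta},\qquad
\Gamma(\zeta)=\sqrt{Z_y(\zeta)/Z(\zeta)} .
$$

We always have $0\le\Gamma(1)\le1$. Suppose (B.1) holds and none of the events in (B.2) occurs. Then $Z_y(1)$ and $Z(1)$ differ by at most $\eta^8$ from the numerator and denominator of $G_y^2$. Both denominators are at least one, so
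$$
(\Gamma(1)-G_y)^2\le|\Gamma(1)^2-G_y^2|\le2\eta^8 .
$$
For large $a$, the exceptional events have total probability at most $2\eta^6$. Hence
$$
\mathbb E_{B,X}(\Gamma(1)-G_y)^2\le3\eta^6. \tag{B.3}
$$

Now write
$$
\Gamma(\zeta)=\Gamma(0)\,(1+u_y(\zeta))^{1/2}(1+u(\zeta))^{-1/2},\qquad
u_y(\zeta)=\frac{\sum_{r(\theta)=y}\bar v_\theta(e^{\zeta z_\theta}-1)}{Z_y(0)},
$$
with $u$ defined in the same way from $Z$. Let $\Gamma_j$ be the Taylor coefficients of $\Gamma$ at zero. Put $j_0=\lceil6L\rceil$ and $F=\sum_{j\le j_0}\Gamma_j$.

If every $|z_\theta|\le1/10$, then $|u_y|,|u|<1/4$ on the disc $|\zeta|\le2$. So $\Gamma$ is analytic and bounded by $2$ there. In that case, Cauchy's estimate gives
$$
|F-\Gamma(1)|\le2\cdot2^{-j_0}\le\eta^3. \tag{B.4}
$$

**Step 4: $F$ is a combination of circuits.** Let $\mathcal C$ consist of the functions
$$
\prod_{\theta\text{ near}}\varphi_\theta(\text{pattern of }\theta)\ \prod_{e\in B}\chi_e(x_e),
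$$
where all factors take values in $\{0,1\}$. Let $\|f\|_{\mathcal C}$ be the least value of $\sum_i|a_i|$ over representations $f=\sum_ia_if_i$ with $f_i\in\mathcal C$. This is a norm, and it dominates the supremum norm. It is submultiplicative because $\mathcal C$ is closed under products.

A product of the same form with factors in $[0,1]$ has norm at most one, as one sees by rounding the factors independently at random. Therefore
$$
\|\bar v_\theta\|_{\mathcal C}\le\eta^{-9},\qquad
\|Z_y(0)\|_{\mathcal C}\le\eta^{-10},\qquad
\|e^{-sZ_y(0)}\|_{\mathcal C}\le e^{-s\eta^8}\quad(s\ge0).
$$
The identity $Z^{-1/2}=\pi^{-1/2}\int_0^\infty s^{-1/2}e^{-sZ}\,ds$ now gives $\|Z_y(0)^{-1/2}\|_{\mathcal C}\le\eta^{-4}$. The same bounds hold for $Z(0)$. In particular, $\|\Gamma(0)\|_{\mathcal C}\le\eta^{-18}$. We also have $\|z_\theta\|_{\mathcal C}\le mq\le\eta^{-1}$.

Give a power series $\sum_jf_j\zeta^j$ the size $\sum_j\|f_j\|_{\mathcal C}\,\eta^{20j}$. Size is submultiplicative. The series $u_y$ and $u$ have size at most
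$$
\eta^{-8}\cdot n\eta^{-9}\cdot2\eta^{19}\le\tfrac12 .
$$
The binomial coefficients for the exponents $\pm1/2$ are at most one in absolute value. So $\Gamma$ has size at most $4\eta^{-18}$, and
$$
\|F\|_{\mathcal C}\le\Lambda:=4\eta^{-18-20j_0}=e^{O(L^2)} .
$$

The bound $\Lambda$ does not depend on $a$. We can therefore fix $a$ so large that also $2n(\Lambda+1)^2e^{-aL^2/60}\le\eta^6$. By (B.2) and (B.4), we get $\mathbb E(F-\Gamma(1))^2\le2\eta^6$. Together with (B.3),
$$
\mathbb E_{B,X}(F-G_y)^2\le10\eta^6. \tag{B.5}
$$

**Step 5: the degree.** Having a given pattern of length at most $w$ is an AND of single-test predicates. Overflow is an OR of at most $m^{w+1}$ such ANDs. Thus every member of $\mathcal C$ has the form required by Lemma 7, with $M=e^{O(wL)}=e^{O(L^3)}$.

Apply that lemma with $\beta=\eta^6/\Lambda^2$. By the triangle inequality, $\mathrm{tail}_{d_0}(F)\le\eta^6$ for some $d_0=O(L^{12})$. By (B.5), the restriction of $G_y$ to the coordinates in $B$ has expected $\mathrm{tail}_{d_0}$ at most $22\eta^6$.

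By orthogonality, this expectation equals
$$
\sum_S\|(G_y)_S\|_2^2\;\mathbb P[\,|S\cap B|>d_0\,].
$$
Take $d=\lceil(2d_0+8)/\gamma\rceil$, so that $L^2\le d=O(L^{15})$. For $|S|>d$, Chebyshev's inequality shows that the probability is at least $1/2$. Hence $\mathrm{tail}_d(G_y)\le44\eta^6\le\eta^2$. ∎

### B.2 Proof of Lemma 3: The Gain in the Auxiliary Function

Let the outcome of test $e$ be $x\sim Q_e$, and mark updated quantities with a prime. We treat the three terms separately.

**The term $\Phi_3$.** For $f\ne e$, the expectation of $p'_\theta\mathrm{Inf}'_{\theta,f}$ is $p_\theta\mathrm{Inf}_{\theta,f}$. So the expected drop in $\Phi_3$ is exactly $\sum_\theta p_\theta\mathrm{Inf}_{\theta,e}$.

**The term $\Phi_2$.** Let $K=2+H(\Theta\mid\psi)$ and $I=I(\Theta;X_e\mid\psi)$. Then $\mathbb EW'=W$ and $\mathbb EK'=K-I$. The function $W\ln(K/W)$ is jointly concave. So the expected drop in $\Phi_2$ is at least
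$$
W\ln\frac K{K-I}\ \ge\ \frac{WI}{2+\ln n}\ \ge\ \frac{W}{2+\ln n}\sum_\theta p_\theta h^2(P_{\theta,e},Q_e).
$$

**The term $\Phi_1$.** For $\nu_\theta>0$, define the probability distribution $T_\theta(x)=P_{\theta,e}(x)\,\omega'_\theta(x)/\omega_\theta$. Then $\nu'_\theta=\nu_\theta T_\theta(x)/Q_e(x)$. The expected drop in $\Phi_1$ is therefore
$$
\sum_\theta\nu_\theta\,\mathrm{KL}(T_\theta\|Q_e)\ \ge\ \sum_\theta\nu_\theta h^2(T_\theta,Q_e).
$$

Given $\theta$ and $X_e=x$, the $L^2$ norms of $G(X)-c$ and $G(X^{(e)})-c$ are $\sqrt{\omega'_\theta(x)}$ and $\sqrt{\omega_\theta}$. The reverse triangle inequality gives
$$
\omega_\theta h^2(T_\theta,P_{\theta,e})=\mathbb E_{x\sim P_{\theta,e}}\Big(\sqrt{\omega'_\theta(x)}-\sqrt{\omega_\theta}\Big)^2\le2\,\mathrm{Inf}_{\theta,e}.
$$
Consequently,
$$
\nu_\theta h^2(P_{\theta,e},Q_e)\le2\nu_\theta h^2(T_\theta,Q_e)+4p_\theta\mathrm{Inf}_{\theta,e}.
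$$
Adding the three drops, with the coefficients in $f_{\rm aux}$, gives at least $S_e$.

**The range.** Each term is nonnegative because $\nu_\theta\le W\le2$. We have $\Phi_1\le W\ln(2n/W)$ and $W\ln(1/W)\le LW+\eta$. Hence $\Phi_1,\Phi_2\le2LW+\eta$.

Under $P_\theta$, the variance of $G$ is at most $\omega_\theta$. Its total influence is therefore at most $d\omega_\theta+m\,\mathrm{tail}_d^{P_\theta}(G)$. Thus $\Phi_3\le dW+m\tau$. The stated bound follows from $2+\ln n\le2L$ and $d\ge L^2$. ∎

### B.3 Resampling the Tests Read by a Policy

**Lemma 8.** *Let $X$ have a product law, and let a decision tree read coordinate $e$ with probability $\rho_e$. Obtain $\widetilde X$ by resampling the coordinates it reads. Then $\widetilde X$ has the law of $X$ and is independent of the leaf reached. Moreover,*
$$
\mathbb E\|G(X)-G(\widetilde X)\|^2\le4d\sum_e\rho_e\mathrm{Inf}_e(G)+8\,\mathrm{tail}_d(G).
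$$

*Proof.* Given the leaf, the unread coordinates keep their product law. This proves the first claim.

Let $F=\sum_{|S|=j}G_S$, and condition on a leaf with read set $U$. Averaging $F(\widetilde X)$ over the resampled coordinates leaves $\sum_{S\cap U=\emptyset}F_S(X)$. Every other term of $F(X)$ depends on fewer than $j$ unread coordinates, so it is orthogonal to this sum. Therefore
$$
\mathbb E\|F(X)-F(\widetilde X)\|^2=2\sum_{|S|=j}\mathbb P[S\cap U\ne\emptyset]\,\|G_S\|_2^2\le2\sum_e\rho_e\mathrm{Inf}_e(F).
$$
By Cauchy–Schwarz, the levels $1,\dots,d$ together have squared difference at most $2d\sum_e\rho_e\mathrm{Inf}_e(G)$. The higher levels have squared difference at most $4\,\mathrm{tail}_d(G)$. Combining the two parts costs a factor of two. ∎

### B.4 Proof of the Key Lemma: One-step Scores versus the Gain of $k$ Tests

All probabilities are conditional on $\psi$. Put $\sigma=kS^*$, $P=\sum_\theta p_\theta P_\theta$ and $Q=\bigotimes_eQ_e$. View the policy as a tree $\pi$ with leaf $\lambda$. A superscript $\pi$ denotes the induced law of the leaf. Let $\rho_e$ be the probability that $\pi$ reads $e$ under $Q$. Then $\sum_e\rho_eS_e\le\sigma$.

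**Step 1: stopping the tree.** For each $\theta$, stop $\pi$ at the first node $v$ whose probabilities of being reached satisfy $P_\theta(v)>2Q(v)$. Call the resulting tree $\pi_\theta$. Under $P_\theta$, it reads $e$ with probability at most $2\rho_e$.

Let $u_\theta$ be the total variation distance between the leaf laws of $\pi_\theta$ under $P_\theta$ and $Q$. Write $e(v)$ for the test at node $v$. Expanding the tree one node at a time gives
$$
u_\theta^2\le h^2(P_\theta^{\pi_\theta},Q^{\pi_\theta})
=\sum_{v\text{ internal}}\sqrt{P_\theta(v)Q(v)}\;h^2(P_{\theta,e(v)},Q_{e(v)})
\le2\sum_e\rho_eh^2(P_{\theta,e},Q_e). \tag{B.6}
$$

We have $P_\theta(\text{stop})\ge2Q(\text{stop})$ and $P_\theta(\text{stop})-Q(\text{stop})\le u_\theta$. So $Q(\text{stop})\le u_\theta$ and $P_\theta(\text{stop})\le2u_\theta$. It follows that
$$
\mathrm{TV}(P_\theta^\pi,Q^\pi)\le u_\theta+Q(\text{stop})\le2u_\theta .
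$$
With $\bar u=\sum_\theta p_\theta u_\theta$, convexity gives $\mathrm{TV}(P^\pi,Q^\pi)\le2\bar u$.

**Step 2: a coupling.** Draw $(\Theta,X)$ and run $\pi_\Theta$. Let $\widetilde X$ be $X$ with the coordinates read by $\pi_\Theta$ resampled from $P_\Theta$. By Lemma 8,
$$
\mathbb E\|G(X)-G(\widetilde X)\|^2\le8d\sigma+8\tau. \tag{B.7}
$$

Given $\Theta=\theta$, draw $\widetilde\lambda\sim P^\pi$ by a maximal coupling with the leaf of $\pi_\theta$, counting stopped runs as mismatches. Use only that leaf and fresh randomness. Let $\mathcal E$ be the mismatch event. Outside $\mathcal E$, we have $\widetilde\lambda=\lambda$. By Step 1,
$$
\mathbb P[\mathcal E\mid\theta]\le P_\theta(\text{stop})+\mathrm{TV}(P_\theta^\pi,P^\pi)\le4u_\theta+2\bar u .
$$

Given $\theta$, the pair $(\mathcal E,\widetilde\lambda)$ is independent of $\widetilde X$. The law of $\widetilde\lambda$ does not depend on $\theta$, so $\widetilde\lambda$ and $\widetilde X$ are also independent unconditionally. Since $\sum_\theta p_\theta(\omega_\theta+W)=2W$, Cauchy–Schwarz and (B.6) give
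$$
\mathbb E\big[\mathbf 1_{\mathcal E}\|G(\widetilde X)-c\|^2\big]\le4\sum_\theta p_\theta(\omega_\theta+W)u_\theta\le8\sqrt{W\sigma}. \tag{B.8}
$$

**Step 3: distance from independence.** For leaves $v$ and target values $y$, define
$$
\begin{aligned}
A_0(v,y)&=\mathbb E[\mathbf 1_{\lambda=v}\,G_y(X)^2],\\
A_1(v,y)&=\mathbb E[\mathbf 1_{\lambda=v}\,G_y(\widetilde X)^2],\\
A_2(v,y)&=\mathbb E[\mathbf 1_{\widetilde\lambda=v}\,G_y(\widetilde X)^2].
\end{aligned}
$$
Here $A_0$ is the joint law of $(\lambda,Y)$, and $A_2$ is the product of its marginals. By the reverse triangle inequality in $L^2$, the quantity $h^2(A_0,A_1)$ is at most the left side of (B.7).

The parts of $A_1$ and $A_2$ coming from outside $\mathcal E$ coincide. Removing a common part can only increase $h$. The leaves $\lambda$ and $\widetilde\lambda$ have the same law and agree outside $\mathcal E$, so
$$
\mathbb P[\mathcal E,\lambda=v]\,c_y^2=\mathbb P[\mathcal E,\widetilde\lambda=v]\,c_y^2 .
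$$
By the reverse triangle inequality and (B.8), each of the two remaining parts is within squared distance $8\sqrt{W\sigma}$ of this array. Hence $h^2(A_1,A_2)\le32\sqrt{W\sigma}$, and
$$
h^2(A_0,A_2)\le16d\sigma+16\tau+64\sqrt{W\sigma}. \tag{B.9}
$$

**Step 4: mutual information.** Put $a=\mathbb P[y\mid\lambda]$ and $b=\mathbb P[y]$. Then
$$
I(Y;\lambda)=\sum_y\mathbb E[a\ln(a/b)-a+b].
$$
A value $y$ with $b<\eta$ contributes at most $b\ln(1/b)\le\sqrt\eta$.

For the other values, let $s=\sqrt{a/b}\le\eta^{-1/2}$. The expression in brackets equals $b(2s^2\ln s-s^2+1)$. If $s\le2$, the bound $\ln s\le s-1$ shows that it is at most $5b(s-1)^2$. If $s\ge2$, it is at most $8b(s-1)^2\ln s\le4Lb(s-1)^2$. In both cases it is at most $7L(\sqrt a-\sqrt b)^2$.

Thus $I(Y;\lambda)\le7L\,h^2(A_0,A_2)+t\sqrt\eta$, and (B.9) completes the proof. ∎

### B.5 Proof of Theorem 1: Near-optimality of RWS

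If $N\ge m$, the residual is zero. Otherwise let $N_0=\lfloor N/J\rfloor$. We have $J=O(L)$, $d=O(L^{15})$ and $L=O(\ln(nmq/\delta))$. By choosing $C$ large, we may assume $N_0\ge C_1kLd^2/\varepsilon^2$ for any prescribed absolute constant $C_1$.

Let $R_j$ be the expected residual after $j$ phases, and consider the next phase. At its start, $X^0$ and $X$ are independent and identically distributed given $\psi$. Therefore
$$
\mathbb E[W\mid\psi]=2\,\mathrm{Var}(G\mid\psi)\le2\,\mathbb E\big[h^2(\mathbb P[Y\mid X],\mathbb P[Y\mid\psi])\,\big|\,\psi\big]\le2R(\psi).
$$
Within the phase, $W$ is a martingale. So $\mathbb EW\le2R_j$ at each step.

The selected test has expected score at least $S^*-\eta$. Put $\widehat R=R_j+m\eta$. Summing Lemma 3 over the phase gives
$$
\sum_{i<N_0}\mathbb E\,S^*(\psi_i)\le22dR_j+3L\eta+5m\eta+N_0\eta\le22d\widehat R .
$$
Hence some step $i$ satisfies
$$
\mathbb E[kS^*(\psi_i)]\le\frac{22\varepsilon^2\widehat R}{C_1Ld}.
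$$

Let $\lambda$ be the observations of an optimal policy with $k$ tests, which we may take to be deterministic. Given $\psi_i$, they can be obtained with at most $k$ further tests. Apply Lemma 4 and take expectations, using Cauchy–Schwarz for the square root. Since $d\ge L$, a large $C_1$ gives
$$
\mathbb E\,I(Y;\lambda\mid\psi_i)\le\frac\varepsilon2\widehat R+112L\eta+t\sqrt\eta\le\frac\varepsilon2R_j+\frac\delta4 .
$$
The last inequality uses $L\eta\le\sqrt\eta=\delta/(200nmq)$.

Conditioning on $\psi_i$ in addition to $\lambda$ can only lower the expected entropy of $Y$. The chain rule therefore gives
$$
R_{j+1}\le\mathbb E\,R(\psi_i)\le\mathrm{OPT}_k+\mathbb E\,I(Y;\lambda\mid\psi_i)\le\mathrm{OPT}_k+\frac\varepsilon2R_j+\frac\delta4 .
$$
Finally, $R_0\le\ln n$. Iterating,
$$
R_J\le\frac{\mathrm{OPT}_k+\delta/4}{1-\varepsilon/2}+2^{-J}\ln n\le(1+\varepsilon)\mathrm{OPT}_k+\delta. \qquad∎
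$$

## C An Example Where ECED and Information Gain Stall

Let $\Theta=(b_1,b_2,b_3)$ be uniform on $\{\pm1\}^3$, and let $Y=b_1b_2$. Fix $\rho\le1/10$. A *copy of bias $s$* of a bit equals that bit with probability $(1+s)/2$. Tests $X_1$ and $X_2$ are copies of $b_1$ and $b_2$ of bias $\rho$. There are also $\lceil\rho^{-2}\rceil$ decoy tests, each a copy of $b_3$ of bias $2\rho$.

Put
$$
\phi(s)=\ln2-H_2\big(\tfrac{1+s}2\big)=\sum_{j\ge1}\frac{s^{2j}}{2j(2j-1)},
$$
so that $s^2/2\le\phi(s)\le s^2$. Then $\mathrm{OPT}_2=0$. As long as only decoys have been performed, the residual is $\phi(\rho^2)\ge\rho^4/2$.

In such a state, let $\mu$ be the posterior mean of $b_3$. For a test of bias $s$, the ECED gain is $(2s/(1+s))^2$ times the noiseless EC² gain [6, App. B]. The EC² gain is a fraction $3/4$ of the edge weight for $b_1$ or $b_2$, and a fraction $\frac34(1-\mu^2)$ for $b_3$. So ECED strictly prefers a decoy while $\mu^2\le1/2$.

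Greedy information gain on $\Theta$ does the same, because
$$
\phi(2\rho)-\phi(2\rho\mu)\ge4(1-\mu^2)\phi(\rho).
$$
Greedy information gain on $Y$ gives every test the score zero, so it may also choose decoys.

The martingale $\mu$ starts at zero and has increments of variance at most $4\rho^2$. By Doob's inequality, with probability at least $1/2$ it keeps $\mu^2\le1/2$ for $\lfloor1/(16\rho^2)\rfloor$ steps. After that many tests, these policies still have residual at least $\rho^4/4$. By Theorem 1, RWS reaches residual $\rho^{10}$ with $\mathrm{polylog}(1/\rho)$ tests.

## D Proof of Proposition 6: Hardness Without Slack

Take a graph with $m\ge3$ vertices and a nonempty edge set $E$. Let $k\ge2$, and let $e^*\ge1$ be the largest number of edges spanned by $k$ vertices.

The root-cause is a uniform edge $uv$ together with two uniform signs $b_u,b_v$. The target is $Y=b_ub_v$. There is one test per vertex. Tests $u$ and $v$ return $b_u$ and $b_v$, and all other tests return independent uniform signs. Thus $X$ is uniform on $\{\pm1\}^m$.

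If a policy has read the set $U$, the posterior mean of $Y$ is $A/|E|$, where
$$
A=\sum_{uv\in E(U)}X_uX_v
$$
and $E(U)$ is the set of edges inside $U$. The information collected is $\mathbb E\,\phi(A/|E|)$. Reading a densest set of $k$ vertices collects at least $e^*/(2|E|^2)$. With $\delta=1/(4|E|^2)$, the assumed policy therefore has $\mathbb EA^2\ge e^*/4$.

When vertex $v$ is read, $A$ changes by $X_vs_v$, where $s_v$ is the sum of the outcomes of its previously read neighbors. Hence $\mathbb EA^2=\mathbb E\sum_{v\in U}s_v^2$.

For fixed $v$, the outcomes of its neighbors, in the order they are read, are the steps of a simple random walk. Apply Hoeffding's inequality, with a union bound over $v$ and over the number of steps. Except with probability $2m^{-6}$, every $s_v^2$ is at most $16\ln m$ times the number of previously read neighbors of $v$. Since $\sum_vs_v^2\le m^3$ always holds,
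$$
e^*/4\le16\ln m\cdot\mathbb E|E(U)|+2m^{-3}.
$$
Thus $\mathbb E|E(U)|\ge e^*/(128\ln m)$.

Simulate the policy to obtain $U$, which has at most $\alpha k$ vertices. If $|U|\le k$, extend it to $k$ vertices. Otherwise take a uniform $k$-subset of $U$, which keeps each edge of $E(U)$ with probability at least $1/(2\alpha^2)$. The resulting set spans at least $e^*/(256\alpha^2\ln m)$ edges in expectation. Taking the best of polynomially many independent runs gives the claimed approximation with high probability. ∎
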